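# Separating Systems Are Hard to Decode: A Statistical–Computational Gap in Learning Causal Graphs from Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the observational distribution is known, $O(\log n)$ experiments identify a causal graph on $n$ variables. Zhou, Elahi and Kocaoglu (2024) showed that polynomially many samples from these experiments suffice if different orientations of each cut give well-separated distributions. Their algorithm enumerates exponentially many orientations. We ask how many experiments are needed, under the same assumptions, if the learner must also run in polynomial time.

For designs fixed in advance, with targets of size at most $n/2$, the answer is $\Theta(n)$ unless learning parity with noise is easy. For every such design with at most $n/12$ experiments, we construct a positive, faithful distribution with efficiently computable likelihoods and well-separated cuts, for which finding the graph is as hard as learning a noisy parity. The lower bound is unconditional for statistical query algorithms. Conversely, at most $n-1$ single-vertex experiments can be decoded in polynomial time on every essential graph. Efficient decoding must combine the experiments, since learning any one cut from its own samples can remain hard.

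## 1 Introduction

Observational data determine a causal graph only up to Markov equivalence. An intervention on a set $S$ reveals the directions of the edges between $S$ and its complement, called the *cut configuration* of $S$. A *separating system* is a family of targets that cuts every edge, so it reveals the whole graph. Logarithmically many targets suffice (Eberhardt et al., 2005; Hyttinen et al., 2013).

Zhou et al. (2024) give a finite-sample version of this argument. They assume that the observational distribution is known, so each cut configuration predicts one interventional distribution. If these predictions are at least $D$ apart in KL divergence, the posterior of each target concentrates after a number of samples polynomial in $n$, $1/D$ and a bound on the log-likelihood ratios. However, a target of size $k$ can have exponentially many configurations in $k$ and the maximum degree. The authors leave the resulting cost on dense graphs for future work.

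One might expect a better search procedure to remove this cost, since the distribution and the skeleton are known and only edge directions are missing. We show that the answer depends on the design, and that all short fixed designs are hard to decode. Our contributions are as follows.

- We reduce learning parity with noise (LPN) to orienting an $n$-clique from any fixed design with at most $n/12$ targets of size at most $n/2$. The instances satisfy the assumptions of Zhou et al. with $D=\Omega(n^{-3})$. This covers the $(n,k)$-separating systems they use, for every $25\le k<n/2$.
- We give a polynomial-time algorithm for single-vertex targets on arbitrary essential graphs. It succeeds whenever each cut posterior has its unique mode at the truth, so it needs no extra samples.
- We exhibit one distribution for which all single-vertex cuts are easy to learn together, although each is LPN-hard to learn from its own experiment.

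**Outline of the paper:** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 prepares two tools for the reduction. Section 5 presents the lower bound and the algorithm. Section 6 studies a single cut, and Section 7 discusses limitations. Proofs are in the Supplemental Material.

## 2 Related Works

Three lines of work are relevant. The first designs interventions under unlimited data. Eberhardt et al. (2005) and Hyttinen et al. (2013) obtain logarithmic designs, and Shanmugam et al. (2015) treat bounded target sizes. In that model, reading a cut from an experiment is an oracle operation.

The second line counts samples. Zhou et al. (2024) is the closest work, and we use its model. Elahi et al. (2024) allocate samples adaptively among the targets of a separating system and also enumerate cut configurations. Efficient methods are known for trees (Greenewald et al., 2019) and for learning the mechanisms of a known sparse graph (Acharya et al., 2018). Bello and Honorio (2018) and Mazaheri et al. (2026) recover structure by assuming that interventions change the marginals of certain descendants. Our algorithm assumes only a separation between joint distributions.

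The third line concerns hardness. Learning a sparse Bayesian network is NP-hard even with unlimited data (Chickering et al., 2004). It is also NP-hard to find a cheapest intervention that separates two given models (Khanzadeh et al., 2026). Noisy parities are a standard source of hard instances in distribution learning (Kearns et al., 1994; Mossel and Roch, 2006; Bresler et al., 2014). Those reductions hide the parity in an unknown distribution. Here the observational distribution is public, so the parity must be hidden among its factorizations. We use linear secret sharing (Brickell, 1989; Karchmer and Wigderson, 1993) to do this. We know of no earlier computational lower bound for decoding a separating system in this model.

## 3 Preliminaries

Let $G$ be the essential graph of the true DAG, and let $V$ be the set of $n$ vertices incident to its undirected edges. A *design* is a family $\mathcal S$ of $m$ distinct targets $S\subseteq V$, each with a value $s$. The learner may sample from these experiments in any order. If $P$ is the observational distribution, a DAG $\mathcal D$ predicts
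$$
P_S^{\mathcal D}(v)=\prod_{i\notin S}P(v_i\mid v_{\mathsf{pa}(i)})=\frac{P(v)}{\prod_{j\in S}P(s_j\mid v_{\mathsf{pa}(j)})},\qquad v_S=s. \tag{1}
$$
Within the equivalence class, this depends only on the cut configuration of $S$ (Hauser and Bühlmann, 2012).

**Assumption 3.1.** The distribution $P$ is strictly positive and faithful. It is given by a circuit that computes $P(v_i\mid v_{\mathsf{pa}(i)})$ exactly for every parent set occurring in the class. For every target, any two distinct cut configurations predict distributions with KL divergence at least $D$ and absolute log-likelihood ratio at most $\beta$.

These are the assumptions of Zhou et al., with access to $P$ made explicit. A learner is *efficient* if its running time is polynomial in $n$, $\beta$, $1/D$ and the circuit size. The next lemma is a form of their sample bound.

**Lemma 3.2.** With $N\ge 2\beta^2D^{-2}\ln(m\,n!/\delta)$ samples per target, with probability at least $1-\delta$, the true configuration of every target is its unique likelihood maximizer.

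Indeed, by Hoeffding's inequality, a wrong configuration ties or beats the true one with probability at most $e^{-ND^2/(2\beta^2)}$. Each target has at most $n!$ configurations.

**Definition 3.3 (LPN).** In dimension $d$, one must recover a uniform $\theta\in\mathbb F_2^d$ from independent samples $(a,\langle a,\theta\rangle+e)$. Here $a$ is uniform and $e$ is an independent Bernoulli$(1/4)$ bit.

The *LPN assumption* says that no polynomial-time algorithm succeeds with constant probability. For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(d/\log d)}$.

A *statistical query* (Kearns, 1998) names a target and a $[-1,1]$-valued function of one sample. It returns the expectation up to a given tolerance. Comparing the average log-likelihoods of two configurations is such a query, after scaling.

Our lower bounds use one essential graph $G_n$. It has an undirected clique $V$ of $n$ variables with states $\{0,1,\bot\}$. It also has $n$ pairwise nonadjacent binary roots $Z$, each a parent of every vertex of $V$. V-structures orient the edges from $Z$, so the DAGs in the class correspond to the orders $\pi$ of $V$. Every experiment sets its target to $\bot$, which can be read as a knockout.

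Given $\pi$ and $S$, let $W_i$ be the set of predecessors of $i$ in $S$, and let $U_i$ be the set of its predecessors in $V\setminus S$. Statements about $G_n$ are for sufficiently large $n$.

## 4 Reduction Initializations

We need a family of orders indexed by the LPN secret, and a way to control what each experiment says about the order.

### 4.1 Layout of a Separating System

**Definition 4.1 (Layout).** A *layout of depth $d$* for $\mathcal S$ is a partition of $V$ into a header $H$, a middle $M$, and sets $X_t^b,Y_t^b$ for $t\in[d]$ and $b\in\{0,1\}$, such that:

- **(L1)** the sets $T\cap H$, for $T\in\mathcal S$, are distinct;
- **(L2)** every target not contained in $H$ meets $M$;
- **(L3)** no $X_t^b$ is contained in a target;
- **(L4)** every target that meets $X_t^b$ also meets $Y_t^b$.

**Lemma 4.2.** Suppose that $m\le n/12$, every target has size at most $n/2$, and every vertex lies in at most $\Delta$ targets. Then a layout of depth
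$$
d=\Omega\!\left(\frac{n}{\min(\Delta,\sqrt n)\,\log n}\right) \tag{2}
$$
can be found in expected polynomial time.

We call the sets $X_t^b$ *cells*. Fix an order inside each part of the layout. The *block* $B_t^b$ lists $X_t^b$ and then $Y_t^b$. For $\theta\in\mathbb F_2^d$, define the order
$$
\pi_\theta=\Big(H,\ B_1^{\theta_1},\dots,B_d^{\theta_d},\ M,\ \operatorname{rev}(B_d^{1-\theta_d}),\dots,\operatorname{rev}(B_1^{1-\theta_1})\Big),
$$
where $\operatorname{rev}$ reverses a list.

The vertices of $H$, $B_t^b$ and $M$ have *level* $0$, $t$ and $d+1$, respectively. The level $\operatorname{lv}(i,j)$ of an edge is the smaller level of its endpoints. An edge of level $0$ or $d+1$ is *fixed*: it has the same direction in all $\pi_\theta$. The direction of an edge of level $t\in[d]$ depends only on $\theta_t$, and it reverses when that bit flips.

### 4.2 Programming Causal Effects

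A *linear secret sharing scheme* consists of linear forms $\sigma\neq0$ and $(\lambda_i)_{i\in V}$ on $\mathbb F_2^q$, where we take $q\le n$. To share a bit $y$, draw $\xi$ uniformly subject to $\sigma(\xi)=y$, and give $\lambda_i(\xi)$ to vertex $i$. A set $U$ is *authorized* if $\sigma$ lies in the span of $\{\lambda_i:i\in U\}$. The shares of an authorized set determine $y$. Those of any other set are independent of $y$.

**Definition 4.3 (Probe).** A *probe* is a scheme together with a test $\phi:2^V\to\{0,1\}$. The test is given as a signed sum of polynomially many indicators of subcubes. For an order $\pi$ and a target $S$, the *view* of the probe is
$$
W=\{j\in S: U_j\text{ is not authorized}\},
$$
and its *answer* is $\phi(W)$.

The view consists of the knockouts that occur before the other vertices determine the secret.

Consider a list of $L=O(n^3)$ probes, computable in polynomial time from a parameter $a\in\mathbb F_2^d$ with $d\le n/2$. We let $d$ of the roots specify $a$, and let $\lceil\log_2L\rceil$ others specify an index modulo $L$. A uniform $z$ then selects each entry with probability at least $1/(2L)$, independently of $a$.

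**Lemma 4.4 (Realizing probes).** For every such list there is a positive distribution $P$, faithful to the DAGs of $G_n$, under which $Z$ is uniform. Its circuit can be built in polynomial time, and the following hold for every target $S$.

1. For every $\pi$ and $z$, the law $P_S^\pi(\cdot\mid z)$ is within total variation $2^{-n}$ of the following *ideal law*. Flip the answer of the selected probe with probability $1/4$, share the result, and report the shares of $V\setminus S$.
2. For all $\pi,\pi'$, we have $|\ln (P_S^\pi/P_S^{\pi'})|\le3|S|$.
3. For all $\pi,\pi'$, we have $D_{KL}(P_S^\pi\,\|\,P_S^{\pi'})\ge\frac14\Pr_z[\text{the answers under }\pi\text{ and }\pi'\text{ differ}]$.

The idea is to make knockouts rare under $P$. The vertex that completes an authorized set then generates the secret as if the knockouts before it were the only ones.

## 5 Reduction and Algorithm: Design and Analysis

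The probes must distinguish every two cut configurations, so that $D$ is large. On the orders $\pi_\theta$, they must reveal nothing except noisy parities.

We use three kinds of schemes. Vertices not mentioned hold the zero form, the sets $X_h$ are disjoint, and $i$ also denotes $\{i\}$.

- In $X_1\vee\dots\vee X_r$, every member of these sets holds the secret. A set is authorized if it meets some $X_h$.
- In $X_1\wedge\dots\wedge X_r$, the members of $X_h$ hold $\xi_h$, and the secret is $\sum_h\xi_h$. A set is authorized if it meets every $X_h$.
- In the *parity scheme*, the members of $X_t^b$ hold $\xi_t+b\,a_t\xi_0$, and the secret is $\xi_1+\dots+\xi_d$.

Suppose that the cells met by a set are exactly $X_1^{\vartheta_1},\dots,X_d^{\vartheta_d}$. To obtain the secret of the parity scheme, it must add all $d$ of its forms, which gives $\sigma+\langle a,\vartheta\rangle\xi_0$. Hence
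$$
\text{the set is unauthorized}\iff\langle a,\vartheta\rangle=1. \tag{3}
$$

For $W\subseteq V$, let $T_i(W)$ be the target $T$ with $T\cap H=W\cap H$, provided that it exists and $i\notin T$. Otherwise let $T_i(W)=\emptyset$. This is well defined by (L1). We use the following probes.

| Type | Included for every | Scheme | Test |
|---|---|---|---|
| P1 | ordered pair $(i,j)$ forming a fixed edge | $i$ | $j\in W$ |
| P2 | $i\notin H$ and $j\ne i$ | $i$ | $j\in W\setminus T_i(W)$ |
| P3 | distinct $i,j,j'$ with $\operatorname{lv}(i,j)=\operatorname{lv}(i,j')\in[d]$ | $i$ | $j,j'\in T_i(W)$, and exactly one of them is in $W$ |
| P4a | aligned triple $(i,j,X)$ | $i\wedge X$ | $j\in T_i(W)\cap W$ |
| P4b | aligned triple $(i,j,X)$ | $i\vee X$ | $j\in T_i(W)\setminus W$ |
| P5 | $c\in M$ and distinct $t,u\in[d]$ | each of $X_t^0\wedge X_t^1$, $\ X_t^0\vee X_t^1$, $\ X_t^0\wedge X_t^1\wedge X_u^0$, $\ X_t^0\vee X_t^1\vee X_u^0$ | $c\in W$ |
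| P6 | $c\in M$ | parity | $c\in W$ |

A triple $(i,j,X_t^b)$ is *aligned* if either $j\in Y_t^b$ and $i$ has level greater than $t$, or $j\in M$ and $i\in B_t^{1-b}$. In both cases, $j$ lies between $i$ and all of $X_t^b$ in every $\pi_\theta$. The list has $O(n^3)$ entries, and each test is a signed sum of $O(m)$ subcube indicators.

**Lemma 5.1 (Separation).** Let $\pi,\pi'$ be any two orders with different cut configurations at $S\in\mathcal S$. Then some probe answers differently under them for at least half of the values of $a$.

**Lemma 5.2 (Concealment).** Let $S\in\mathcal S$ and let the order be $\pi_\theta$. A probe of type P6 with $c\in S$ answers $\langle a,\theta\rangle$. The answer of every other probe is independent of $\theta$.

Together, these lemmas give the main result.

**Theorem 5.3.** Let $\mathcal S$ be a design on $G_n$ with at most $n/12$ targets, each of size at most $k\le n/2$. Let $d$ be as in (2). In expected polynomial time one can construct a distribution $P$ with the following properties.

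1. Assumption 3.1 holds with $D=\Omega(n^{-3})$ and $\beta\le3k$.
2. Suppose that a learner uses $N$ samples and recovers $\pi_\theta$ with probability $p$ for uniform $\theta$. Then LPN in dimension $d$ can be solved with probability at least $p-N2^{-n}$, with polynomial overhead per sample.
3. A learner making $Q$ statistical queries of tolerance $2^{-d/3}$ cannot guarantee success probability greater than $(Q+1)2^{-d/3}$.

If $\mathcal S$ is a separating system, part 1 and Lemma 3.2 show that polynomially many samples determine the graph, whichever order is true. The obstacle is therefore computational.

**Corollary 5.4.** Under the LPN assumption, no polynomial-time computable sequence of designs as in Theorem 5.3 admits an efficient learner with success probability $2/3$ on all instances. This includes the $(n,k)$-separating systems used by Zhou et al. for $25\le k<n/2$. For these, one may take $d=\Omega(n/\log^2n)$.

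We now show that linearly many experiments suffice. Let $G$ be any essential graph. Write $\mathsf{Ne}(j)$ for the undirected neighbors of $j$, and $\mathsf{pa}_G(j)$ for its parents in $G$. The cut configurations of $\{j\}$ correspond to the cliques $A\subseteq\mathsf{Ne}(j)$, including $\emptyset$, where $A$ is the set of neighbors pointing into $j$ (Maathuis et al., 2009). By (1), the log-likelihood of $A$ is, up to a constant,
$$
\ell_j(A)=-\sum_{v\text{ sampled under }do(s_j)}\ln P\big(s_j\mid v_{A\cup\mathsf{pa}_G(j)}\big).
$$
Each vertex scores only the candidates that its neighbors propose.

> **Algorithm 1: Propagating parent sets**
>
> **Data:** $G$, and scores $\ell_j$ for single-vertex targets that cover all undirected edges.
>
> 1. Set $\mathcal A_j=\{\emptyset\}$ for all $j\in V$.
> 2. Repeat $n$ times, updating all $j\in V$ simultaneously:
>    - Form $\mathcal C_j=\{\emptyset\}\cup\{(A\cup\{p\})\cap\mathsf{Ne}(j):p\in\mathsf{Ne}(j),\ A\in\mathcal A_p\}$.
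>    - If $j$ is a target, let $\mathcal A_j$ consist of one maximizer of $\ell_j$ over $\mathcal C_j$. Otherwise let $\mathcal A_j=\mathcal C_j$.
> 3. **Return** the configuration stored at each target.

**Theorem 5.5.** Algorithm 1 evaluates $O(n^4)$ scores. If the true configuration uniquely maximizes every $\ell_j$, it returns the true DAG. In particular, at most $n-1$ single-vertex experiments admit an efficient learner under Assumption 3.1.

The same holds after adding log-priors to the scores. The prior of Zhou et al. can be evaluated in polynomial time with the counting algorithm of Wienöbst et al. (2023).

## 6 Case Study

Zhou et al. maintain a separate posterior for each target, whereas Algorithm 1 passes candidates between targets. The next result shows that some such interaction is necessary, even for single-vertex experiments.

**Theorem 6.1.** Let $n=2d+1$. There is a distribution on $G_n$, with a polynomial-size circuit, that satisfies Assumption 3.1 for all $n$ single-vertex targets with $D=\Omega(n^{-3})$ and $\beta\le3$. For every $c\in V$, recovering the parents of $c$ from the experiment on $c$ alone is as hard as LPN in dimension $d$. More precisely, parts 2 and 3 of Theorem 5.3 hold for this task.

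For this distribution, Algorithm 1 finds all $n$ parent sets in polynomial time. Each parent set is also determined by polynomially many samples from its own experiment. The other experiments are needed only to suggest which candidate to test.

## 7 Conclusion

Under the LPN assumption, requiring efficient decoding raises the number of fixed experiments of size at most $n/2$ from $\Theta(\log n)$ to $\Theta(n)$. Knowing the observational distribution exactly does not close this gap.

The lower bound is a worst-case statement. Its distributions use observed covariates and an intervention value that is exponentially rare under observation. They also depend on the design. The bound therefore covers designs computed deterministically from the essential graph, but not targets chosen randomly, adaptively, or after inspecting $P$. Those cases remain open. So do the exact threshold between $n/12$ and $n-1$, and the standard $(n,k)$-separating systems with $2\le k\le24$.

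# Supplemental Material

## A Proof of Lemma 4.2

Start with $H=\emptyset$. While two targets have the same intersection with $H$, add a vertex of their symmetric difference. Each step increases the number of distinct intersections, so (L1) holds with $|H|<m$. This is the argument for Bondy's theorem (1972). Next, put one vertex of $T\setminus H$ into $M$ for every target $T\not\subseteq H$. This gives (L2).

Let $R$ be the set of unassigned vertices. We build the blocks one at a time. Before each block, while some target has exactly one vertex in $R$, move that vertex to $M$. Each target causes at most one such move in the whole process. As long as the blocks have used at most $n/12$ vertices,
$$|R|\ge n-3m-n/12\ge 2n/3.$$

Let $r=\lceil\log_{4/3}n\rceil$, and let $X$ be a uniform $r$-subset of $R$. Call a target $T$ *small* if $|T\cap R|\le\sqrt n$. We bound three bad events.

- Some target contains $X$. This has probability at most $m(3/4)^r\le1/12$.
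- Some nonempty $T\cap R$ is contained in $X$. Such a set has at least two elements, so this has probability at most $m(r/|R|)^2=o(1)$.
- More than $r\sqrt n$ small targets meet $X$. Their expected number is at most $mr\sqrt n/|R|\le r\sqrt n/8$, so this has probability at most $1/8$.

Resample until none of these events occurs. Then $X$ satisfies (L3), and every target meeting $X$ also meets $R\setminus X$.

Choosing one vertex of $R\setminus X$ from each such target gives a set $Y$ that satisfies (L4), with $|Y|\le r\Delta$. Alternatively, do this only for the small targets. Each remaining target has at least $\sqrt n/2$ vertices in $R\setminus X$, so a greedy choice hits all of them with $O(\sqrt n\log n)$ vertices. With the better option, the block has size $O(\min(\Delta,\sqrt n)\log n)$.

We can therefore build $2d$ blocks, with $d$ as in (2). Put all remaining vertices into $M$. ∎

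## B Proof of Lemma 4.4

**Construction.** Put $\eta=4^{-n}$. Define $P_0$ as follows.

1. Draw $z$ uniformly, and let $\phi$ be the test of the selected probe.
2. Form $K\subseteq V$ by including each vertex independently with probability $\eta$.
3. Flip $\phi(K)$ with probability $1/4$ and share the result.
4. With probability $\eta$, replace all shares by independent uniform bits.
5. Overwrite the values on $K$ by $\bot$.

Every atom of $P_0$ is a positive multiple of a common number $2^{-O(n^2)}$.

Let $g(0)=1$, $g(1)=-1$, $g(\bot)=0$ and $\gamma=1/(16n^2)$. Let $P_1$ have density
$$1+\gamma\sum_{\{x,y\}\text{ adjacent in }G_n}g(u_x)g(u_y)$$
with respect to the uniform law on all $2n$ variables. Since $g$ has mean zero, each marginal of $P_1$ has the same form, with the sum restricted to the retained variables. Set
$$P=(1-\epsilon)P_0+\epsilon P_1,\qquad\epsilon=2^{-n^3}.$$
The roots are independent and uniform under $P$, so $P$ factorizes along every DAG of $G_n$. Also, $P/P_0=1+O(\eta)$ on every atom, and hence on every nonempty event.

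**Faithfulness.** We make the polynomial argument of Meek (1995) effective. Take two vertices $x,y$ and condition $P_1$ on values of a set $C$ of other vertices. The law of $(u_x,u_y)$ is proportional to
$$\alpha+\alpha_xg(u_x)+\alpha_yg(u_y)+\gamma e\,g(u_x)g(u_y),$$
where $e\in\{0,1\}$ indicates adjacency, $\alpha\ge7/8$, and $|\alpha_x|,|\alpha_y|\le2n\gamma$. Independence requires $\alpha\gamma e=\alpha_x\alpha_y$.

For adjacent vertices this fails, because $|\alpha_x\alpha_y|\le\gamma/4$. The only other $d$-connected case consists of two roots and a set $C$ that meets $V$. Set one vertex of $C\cap V$ to $0$ and the others to $\bot$. Then $e=0$ and $\alpha_x=\alpha_y=\gamma$, so independence fails again.

Thus, for every $d$-connected triple $(x,y,C)$, some $2\times2$ minor of the marginal table of $P$ is a nonzero polynomial in $\epsilon$ of degree at most two. Its coefficients are $O(1)$ and have a common denominator of size $2^{O(n^2)}$. At $\epsilon=2^{-n^3}$, its lowest nonzero term dominates the others, so the minor is nonzero. Faithfulness for pairs implies faithfulness for sets.

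**Evaluation.** Fix $z$. Let $\nu$ be the law of the shares of a uniform secret. Let $\mu_K$ be their law when the secret equals $\phi(K)$ with probability $3/4$. For $U\subseteq V$ and $v_U\in\{0,1\}^U$,
$$
\mu_K(v_U)=\nu(v_U)\cdot
\begin{cases}
1&U\text{ is unauthorized},\\
3/2&U\text{ is authorized and }v_U\text{ gives the secret }\phi(K),\\
1/2&\text{otherwise}.
\end{cases} \tag{4}
$$
For $W$ disjoint from $U$, write $\bot_W$ for the event that all of $W$ equals $\bot$. Then
$$
P_0(\bot_W,v_U\mid z)=\eta^{|W|}(1-\eta)^{|U|}\Big[(1-\eta)\,\mathbb E\mu_K(v_U)+\eta2^{-|U|}\Big], \tag{5}
$$
where $K$ is conditioned on $K\cap(W\cup U)=W$. This conditional law is a product measure, so $\mathbb E\phi(K)$ is a signed sum of polynomially many explicit products. The other quantities in (4) are found by Gaussian elimination. The marginals of $P_1$ are explicit. Hence all required conditional probabilities are computable exactly in polynomial time.

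**Part 1.** Suppose that $\nu(v_U)>0$. Since $\nu$ is uniform on a subspace, $\nu(v_U)\ge2^{-|U|}$. In (5), we have $K=W$ with probability at least $1-n\eta$, and always $\mu_K\le3\mu_W$. Therefore
$$P(\bot_W,v_U\mid z)=\eta^{|W|}\mu_W(v_U)\,(1+O(n\eta)).$$
By (1), every $v\in\{0,1\}^{V\setminus S}$ with $\nu(v)>0$ satisfies
$$P_S^\pi(v\mid z)=(1+O(n^2\eta))\prod_{i\in V\setminus S}\mu_{W_i}(v_i\mid v_{U_i}).$$
By (4), the factor at $i$ equals $\nu(v_i\mid v_{U_i})$ unless $U_i$ is unauthorized and $U_i\cup\{i\}$ is authorized. There is at most one such $i$.

If this vertex exists, then $W_i$ is the view. Its factor is multiplied by $3/2$ when the secret equals the answer, and by $1/2$ otherwise. If it does not exist, then $V\setminus S$ is unauthorized and the product is $\nu(v)$. In both cases the product is the ideal law. The total variation error is $O(n^2\eta)\le2^{-n}$.

**Part 2.** For every $W$, the bracket in (5) lies between $1/2$ and $3/2$ times $(1-\eta)\nu(v_U)+\eta2^{-|U|}$. So the $P_0$-probability that $v_j=\bot$, given $z$ and any values of other vertices, lies in $[\eta/3,3\eta]$. Under $P$ it lies in $[\eta/4,4\eta]$. The second expression in (1) now bounds the absolute log-likelihood ratio by $|S|\ln16\le3|S|$.

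**Part 3.** If the answers differ, then $V\setminus S$ is authorized, since otherwise both views equal $S$. The two ideal laws are then at total variation distance $1/2$. By part 1 and Pinsker's inequality, the divergence conditional on $z$ is at least $2(1/2-2^{1-n})^2\ge1/4$. Average over $z$. ∎

## C Proof of Lemma 5.1

Suppose that no probe has the stated property. In particular, all probes of types P1–P5 give equal answers, since they do not depend on $a$. Primes refer to $\pi'$. For $i\notin S$, the view of the scheme $i$ is $W_i$.

**Step 1: for $c\in S\cap M$, the sets $U_c$ and $U_c'$ meet the same cells.** The probes P5 and P6 report whether $U_c$ is unauthorized. By the two-cell schemes, $U_c$ and $U_c'$ meet the same number of cells at each level. If the claim fails, there is therefore a level $u$ at which each meets one cell and exactly one of them meets $X_u^0$.

If they meet both cells at some level $t$, the scheme $X_t^0\wedge X_t^1\wedge X_u^0$ distinguishes them. If they meet neither cell at some level $t$, the scheme $X_t^0\vee X_t^1\vee X_u^0$ does. Otherwise each meets one cell per level, described by vectors $\vartheta\neq\vartheta'$. By (3), the answers of P6 then differ for half of all $a$. Each case is a contradiction.

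**Step 2: choosing an edge.** Call $(i,j)$ *disputed* if $i\notin S$ and $j\in W_i\triangle W_i'$. The configurations differ, so a disputed pair exists. Choose one in which $i$ has the least level.

By P1, no fixed edge is disputed. Hence $\operatorname{lv}(i,j)\in[d]$ and $W_i\cap H=W_i'\cap H$. Put
$$T=T_i(W_i)=T_i(W_i').$$
By P2 we have $j\in T$, so $T$ is a target and $i\notin T$. By P3,
$$
(i,j')\text{ is disputed for every }j'\in T\text{ with }\operatorname{lv}(i,j')=\operatorname{lv}(i,j). \tag{6}
$$

**Step 3: choosing a cell.** We arrange that $j\in T$, that $(i,j)$ is disputed, and that for some aligned triple $(i,j,X)$,
$$
U_j\text{ meets }X\iff U_j'\text{ meets }X. \tag{7}
$$

Suppose first that $j$ has smaller level than $i$, say $j\in B_t^b$. By (L4), $T$ meets $Y_t^b$. By (6), we may replace $j$ with a vertex of $T\cap Y_t^b$. Take $X=X_t^b$. By the minimality of the level of $i$, no pair $(x,j)$ with $x\in X\setminus S$ is disputed. This gives (7).

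Otherwise $i\in B_t^b$ with $t=\operatorname{lv}(i,j)$. Since $j\in T\setminus H$, (L2) shows that $T$ meets $M$. By (6), we may replace $j$ with a vertex of $T\cap M$. This vertex lies in $S$, because the new pair is disputed. Take $X=X_t^{1-b}$. Step 1 gives (7).

**Step 4: a distinguishing probe.** By symmetry, assume that $j$ precedes $i$ in $\pi$ and follows $i$ in $\pi'$.

Suppose that both sets in (7) meet $X$, and consider P4a. Under $\pi$, the scheme $i\wedge X$ first becomes authorized at $i$. Its view is $W_i$, so its answer is $1$. Under $\pi'$, the set $U_j'$ is authorized. The view omits $j$, so the answer is $0$.

Suppose that neither set meets $X$, and consider P4b. Under $\pi'$, the scheme $i\vee X$ first becomes authorized at $i$. Its view is $W_i'$, so its answer is $1$. Under $\pi$, the set $U_j$ is unauthorized. The view contains $j$, so the answer is $0$.

Both cases contradict the supposition. ∎

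## D Proof of Lemma 5.2

A probe with scheme $i\in S$ always has view $S$. For P1–P3 we may therefore assume $i\notin S$. A probe of type P1 then answers $0$ if $j\notin S$, and otherwise reports the direction of a fixed edge.

In P2–P4, the header vertices hold the zero form, and they come first in $\pi_\theta$. The view therefore satisfies $W\cap H=S\cap H$. By (L1), $T_i(W)=S$ if $i\notin S$, and $T_i(W)=\emptyset$ otherwise.

- **P2** answers $0$, because $W\subseteq S$.
- **P3** answers $0$ unless $j,j'\in S$. In that case it reports whether $i$ lies between $j$ and $j'$. The two edges at $i$ have the same level $t$ and reverse together when $\theta_t$ flips. The answer is therefore constant.
- **P4a and P4b** answer $0$ unless $i\notin S$ and $j\in S$. In that case, by alignment and (L3), exactly one of the statements "$i\in U_j$" and "$U_j$ meets $X$" holds. So $U_j$ is authorized for $i\vee X$ but not for $i\wedge X$. Both probes answer $1$.

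Finally, P5 and P6 answer $0$ if $c\notin S$. If $c\in S$, then by (L3) the cells met by $U_c$ are exactly the $X_t^{\theta_t}$. This set is authorized for every disjunction in P5 and for no conjunction. By (3), P6 answers $\langle a,\theta\rangle$. ∎

## E Proofs of Theorem 5.3 and Corollary 5.4

Take the layout of Lemma 4.2 and apply Lemma 4.4 to the probes of Section 5. The resulting $P$ does not depend on $\theta$.

**Part 1.** By Lemma 5.1, distinct configurations give different answers with probability at least $1/(4L)$ over $z$. Lemma 4.4 gives $D\ge1/(16L)=\Omega(n^{-3})$ and $\beta\le3k$.

**Part 2.** Give the learner the circuit for $P$. When it requests a sample from $S$, take a fresh LPN sample $(a,y)$ and complete $a$ to $z$ with uniform bits.

If $z$ selects a probe of type P6 with $c\in S$, share $y$. Otherwise compute the probe's answer under $\pi_0$, flip it with probability $1/4$, and share the result. Return $z$, the shares of $V\setminus S$, and $\bot$ on $S$.

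By Lemma 5.2, this is exactly the ideal law for $\pi_\theta$. By Lemma 4.4, the simulated and real transcripts can be coupled to agree except with probability $N2^{-n}$. The order $\pi_\theta$ reveals $\theta$.

**Part 3.** We use the Fourier argument of Blum et al. (1994). Compose a query with the simulator and average over the simulator's randomness. The result has the form $f_0(a)+(-1)^yf_1(a)$, where $|f_1|\le1$ and neither function depends on $\theta$. Its expectation is
$$\mathbb Ef_0+\tfrac12\hat f_1(\theta),\qquad \hat f_1(\theta)=\mathbb E_a\big[f_1(a)(-1)^{\langle a,\theta\rangle}\big].$$
Put $\tau=2^{-d/3}$. By Parseval's identity, at most $\tau^{-2}$ values of $\theta$ satisfy $|\hat f_1(\theta)|>\tau$. For every other $\theta$, the reply $\mathbb Ef_0$ is within $\tau/2+2^{1-n}\le\tau$ of the true expectation.

Let the oracle give this reply whenever it is valid, and fix the learner's randomness. All but $Q\tau^{-2}$ values of $\theta$ produce the same transcript. The output on that transcript is correct for at most one of them. The success probability is therefore at most $(Q\tau^{-2}+1)2^{-d}\le(Q+1)2^{-d/3}$. ∎

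**The corollary.** By (2), $d=\Omega(\sqrt n/\log n)$ for every admissible design. An efficient learner would thus solve LPN in polynomial time.

The systems used by Zhou et al. are those of Shanmugam et al. (2015). With $h=\lceil\log_{\lceil n/k\rceil}n\rceil$, they have at most $\lceil n/k\rceil h$ targets, and each vertex lies in at most $h$ of them. If $25\le k\le\sqrt n$, then $h\le2$ and $m\le2n/25+2\le n/12$. If $\sqrt n<k<n/2$, then $m=O(\sqrt n\log n)$. In both cases $\Delta=O(\log n)$, and (2) gives the stated depth. ∎

## F Proof of Theorem 5.5

By induction, every candidate at $j$ is a clique in $\mathsf{Ne}(j)$, so its score is defined. A target stores one candidate. All undirected neighbors of a non-target are targets, so a non-target stores at most $n$ candidates. Hence $|\mathcal C_j|\le n^2$, and at most $n^4$ scores are evaluated.

Let $A_j^*$ be the set of true parents of $j$ in $\mathsf{Ne}(j)$. It is a clique, because the edges of a v-structure are directed in $G$. If it is nonempty, let $p$ be its last vertex in a topological order. We claim that
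$$
A_j^*=(A_p^*\cup\{p\})\cap\mathsf{Ne}(j). \tag{8}
$$
Any other $u\in A_j^*$ is adjacent to $p$, precedes it, and lies in the same chain component. So $u\in A_p^*$. Conversely, if $u\in A_p^*\cap\mathsf{Ne}(j)$, then $u\to p\to j$, and acyclicity forces $u\to j$.

We show by induction that after round $r$, we have $A_j^*\in\mathcal A_j$ for each of the first $r$ vertices of $V$ in the topological order. For such a vertex, either $A_j^*=\emptyset$, or the vertex $p$ in (8) is among the first $r-1$. In both cases $A_j^*\in\mathcal C_j$. A non-target keeps every candidate. A target keeps $A_j^*$ because it is the unique maximizer.

After $n$ rounds, every target stores its true configuration, and these configurations orient all edges. Any $n-1$ vertices of $V$ cover the undirected edges, and Lemma 3.2 gives the sample bound. ∎

## G Proof of Theorem 6.1

For each $c\in V$, label the other $2d$ vertices as singleton cells $X_t^b$. Include the probes P5 and P6 for $c$ with these cells. This gives $O(n^3)$ probes in total. Apply Lemma 4.4.

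The cut configuration of $\{c\}$ is determined by $U_c$. Since the cells are singletons, distinct configurations meet different sets of cells. Step 1 of Appendix C then supplies a probe whose answers differ for at least half of all $a$. Lemma 4.4 gives $D=\Omega(n^{-3})$ and $\beta\le3$.

Fix $c$. For each $\theta$, choose an order with $U_c=\bigcup_tX_t^{\theta_t}$. In the experiment on $c$, the probes belonging to other vertices answer $0$, because every view is contained in $\{c\}$. The probes P5 for $c$ have constant answers, and its probe P6 answers $\langle a,\theta\rangle$. The simulation and the query bound of Appendix E therefore apply unchanged, and the parents of $c$ reveal $\theta$. ∎
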